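# Rounded Artificial Spillback in Single-Class Acyclic Queuing Networks: Paying for Routing Decisions Instead of Hops

Claude

*Autonomous unpublished manuscript*

## Abstract

Shortest-queue routing with artificial spillback stabilizes a queuing network without knowledge of arrival or service rates, but its queues can grow linearly with the route length. We show that this growth can be avoided in single-class acyclic Markovian networks whose routes contain few routing decisions. The only change is that each server rounds its own queue length up before comparing it with the downstream queues. Let routes have at most $L$ servers and $D$ routing decisions, and let the load be $1-\epsilon$. One fixed rounding rule, which is local and memoryless, is stable at every load below one and keeps the mean longest queue at $O(\min\{L/\epsilon,\ D/\epsilon^2\})$. This bound omits factors polylogarithmic in the number of servers, in $1/\epsilon$, and in the ratio of the network capacity to the slowest service rate. We also prove two lower bounds at high load. On two parallel routes, where $D=1$, using fixed nonnegative offsets instead of rounding leaves a mean queue of order $L/\epsilon$ for some service rates. On another family of networks, every Markov policy that routes to a shortest queue and holds only when artificial spillback would hold has a mean queue of order at least $D/\epsilon$.

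## 1 Introduction

A controller that knows the arrival and service rates of a single-class network can split the traffic at random and obtain a Jackson network. At load $1-\epsilon$, every mean queue is then below $1/\epsilon$, however long the routes are. A *model data-independent* (MDI) controller, in the sense of Xie and Jin [1], may not use these rates. Their decentralized policy, join-the-shortest-queue with artificial spillback (JSQ-AS), holds a server whenever the next queue is at least as long as its own. Holding tells upstream routers about distant bottlenecks. It also means that a heavy flow needs a slope, so that queues rise from the destination back to the origin, even along stretches where there is nothing to decide.

This paper asks whether artificial spillback has to be paid for at every hop, or only where a routing decision is made. We study open acyclic networks with one job class, Poisson arrivals and exponential service times. Let $L$ and $D$ be the largest numbers of servers and of routing decisions on a route. We prove three results.

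1. If each server rounds its own queue length up to the next point of a fixed infinite set, the network remains stable at every load below one. For a suitable set, the same for all networks, the mean longest queue is $O(\min\{L/\epsilon,\ D/\epsilon^2\})$ up to polylogarithmic factors in the network size, $1/\epsilon$ and a ratio of rates (Theorem 1 and Corollary 1).
2. Nonnegative offsets cannot replace rounding. On two parallel routes with $\epsilon\le1/12$, every choice of offsets gives a mean queue $\Omega(L/\epsilon)$ for some model data (Theorem 2).
3. The factor $D$ is necessary in the worst case. For $\epsilon\le1/512$ there are networks on which every Markov policy that routes by JSQ, and holds only when JSQ-AS would, has a mean queue $\Omega(D/\epsilon)$ (Theorem 3).

Xie and Jin treat stability and do not bound queue sizes. On a tandem, JSQ-AS is the back-pressure policy of Tassiulas and Ephremides [2], whose queue build-up is well documented. Bui, Srikant and Stolyar [3] bound the backlog of a fixed route by a quantity quadratic in its length. Stolyar [4] shows that in a unit-rate tandem the first queue diverges with $L$ when the arrival rate $\lambda$ exceeds $1/4$, and that its mean is at least $(2\lambda-1)L$. The shadow queues of [3] shorten the physical queues, but they need extra counters and an inflation factor that fits within the unknown slack. Another common device is to add distance-based biases to the queue lengths [5]. Theorem 2 shows that such offsets do not remove the linear growth.

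The closest rule to ours is the odd-even downhill rule of Dobrev et al. [6] and of Patt-Shamir and Rosenbaum [7]. It needs only logarithmic buffers on single-destination trees, in a synchronous adversarial model with equal link capacities and no routing choice. On a path it amounts to rounding up to an even number, so our policy generalizes it. We know of no earlier memoryless local policy that attains full throughput with unknown heterogeneous rates, on all single-class acyclic networks, with queues sublinear in $L$ when $D$ is bounded.

Our test functions are piecewise linear, as in [1], but they measure the excess of the real queues over those of a Jackson network driven by the same clocks. The Jackson network appears only in the proof. Common clocks and counting discrepancies are standard for interacting particle systems [8], and Stolyar [4] compares back-pressure with a stationary exclusion process in this way. Giving an auxiliary system slightly more traffic is also the idea behind [3]. The new observation is that, under rounding, a server with one successor almost never increases the excess, while the increases at routing decisions telescope.

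Section 2 sets up the model, and Section 3 builds the reference network. Section 4 presents the policy and its upper bounds. Section 5 proves the lower bounds, and Section 6 lists what remains open.

## 2 Single-class queuing network

The network is a directed acyclic graph with an origin $S$, a destination $T$, and a set $\mathcal N$ of $N$ servers with infinite buffers. Every server lies on a route from $S$ to $T$. Jobs arrive at $S$ in a Poisson stream of rate $\lambda>0$, and server $n$ has exponential service rate $\mu_n>0$.

Let $\Gamma(n)$ be the set of successors of $n$, with $\Gamma(S)\subseteq\mathcal N$. A server adjacent to $T$ is an *exit*. We assume that $T$ is its only successor, since discarding its other arcs does not change the capacity of the network.

A server is *branching* if it has at least two successors. A *routing decision* is an arrival at $S$ or a discharge by a branching server. Accordingly, set
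$$L=\max_r\#\{\text{servers on }r\},\qquad D=1+\max_r\#\{\text{branching servers on }r\},$$
where $r$ ranges over routes. Then $1\le D\le L\le N$.

**Example 1.** Two disjoint routes of $L$ servers each have $D=1$. The *skip network* has servers $1,\dots,N$, with $\Gamma(S)=\{1,2\}$, $\Gamma(n)=\{n+1,n+2\}$ for $n\le N-2$, and exits $N-1$ and $N$. It has $D=L=N-1$.

Let $c$ be the min-cut service rate. By the max-flow min-cut theorem there are route flows $\xi_r\ge0$ with
$$\sum_r\xi_r=c,\qquad \xi_n:=\sum_{r\ni n}\xi_r\le\mu_n .$$
We assume $\lambda<c$ and write
$$\epsilon=1-\lambda/c,\qquad \mu_{\min}=\min_n\mu_n,\qquad \kappa=c/\mu_{\min}\ge1 .$$
For each server $v$, fix a route $r_v$ through $v$.

The state $x=(x_n)_{n\in\mathcal N}$ lists the numbers of jobs at the servers. Put $x_T=0$ and
$$\underline x_n=\min_{m\in\Gamma(n)}x_m,\qquad n\in\mathcal N\cup\{S\}.$$
A *Markov policy* specifies, as a function of $x$, which nonempty servers are *active* and the routing probabilities. Server $n$ has a Poisson clock of rate $\mu_n$ and discharges one job at a ring if it is active. Thus holding suspends service, as in the drift formulas of [1].

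A policy is *stabilizing* if the chain $X(t)$ has a unique stationary distribution and converges to it from every state. We write $X$ for a stationary state and $X_{\max}=\max_nX_n$. The generator of a chain is denoted by $\mathcal A$.

**Lemma 1.** *Consider a stationary Markov chain on a countable set, with transition rates $q(z,z')$ whose row sums are bounded. If $f\ge0$ and $\sum_{z'}q(z,z')|f(z')-f(z)|$ is integrable, then $\mathbb E\,\mathcal Af=0$.*

*Proof.* For bounded $f$ this is the balance equation. Apply it to $\min\{f,k\}$ and let $k\to\infty$, using dominated convergence. ∎

In particular, the lemma applies to every nonnegative function with bounded jumps.

## 3 Reference network and test function

This section applies to any stabilizing Markov policy. We first construct a Jackson network with slightly more traffic than the real one, and then couple the two.

### 3.1 Reference network

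Let $\delta=\epsilon\mu_{\min}/(4N)$. Send flow $(1-\epsilon/2)\xi_r$ along each route $r$. For each server $v$, also send flow $\delta$ along the part of $r_v$ from $v$ to $T$. The resulting flow $\theta_n$ through server $n$ satisfies
$$0<\theta_n\le(1-\epsilon/4)\mu_n,\qquad \sum_n\theta_n\le Lc. \tag{1}$$

The *reference network* $Y(t)$ has the same servers and never holds. Reference jobs arrive at $S$ at rate $(1-\epsilon/2)c=\lambda+\epsilon c/2$, and are also injected at each server at rate $\delta$. They are routed independently, with probabilities proportional to the arc flows just defined. The vector $\theta$ solves the traffic equations. By Jackson's theorem [9], $Y(t)$ is positive recurrent, and in steady state
$$\Pr\{Y_n\ge k\}=(\theta_n/\mu_n)^k .$$

We couple the two networks as follows.

- They use the same service clocks.
- Each real arrival is accompanied by a reference arrival at $S$.
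- The other reference arrivals at $S$, of rate $\epsilon c/2$, and the injections are independent Poisson streams.
- Reference routing choices are independent of real ones.

### 3.2 Test function

Let $y$ be the reference state, let $z=x-y$, and put $y_T=z_T=0$. For an integer $b\ge1$, define
$$V_b(x,y)=\sum_{n\in\mathcal N}(z_n-b)_+ .$$
Adding a real job to $n$, or removing a reference job from $n$, raises $V_b$ by $\mathbf 1\{z_n\ge b\}$. Removing a real job, or adding a reference job, lowers it by $\mathbf 1\{z_n>b\}$.

**Definition 1 (Overflow).** For an integer $K\ge1$, a *$K$-overflow* is a transition in which a reference job joins a server that already contains at least $K$ reference jobs.

**Proposition 1.** *The coupled chain has a stationary distribution whose marginals are those of $X$ and $Y$. Under it, $\mathbb E\,\mathcal AV_b=0$, and the rate $R$ of $K$-overflows satisfies*
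$$R\le Lc\,e^{-\epsilon K/4}. \tag{2}$$

*Proof.* Each component is a Markov chain in its own right and converges in distribution. Hence the time-averaged joint laws are tight. The rates are bounded, so any limit point is stationary, and it has the stated marginals. Lemma 1 gives $\mathbb E\,\mathcal AV_b=0$.

By Lemma 1 applied to $(y_m-K)_+$, the rate of $K$-overflows at $m$ equals
$$\mu_m\Pr\{Y_m\ge K+1\}=\theta_m(\theta_m/\mu_m)^K .$$
Sum over $m$ and use (1). ∎

## 4 Decentralized control with rounded queue lengths

Fix integers $0=b_0<b_1<b_2<\cdots$, called *barriers*. The interval from $b_j$ to $b_{j+1}$ is the $j$-th *terrace*, and its *width* is $b_{j+1}-b_j$. Let $\lceil k\rceil_b$ be the smallest barrier that is at least $k$.

**Definition 2 (JSQ with rounded spillback, JSQ-RS).**

1. (Routing) An arriving or discharged job joins a shortest successor queue. Ties are broken by any fixed or randomized rule depending on $x$.
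2. (Holding) Server $n$ is active if and only if $\underline x_n<\lceil x_n\rceil_b$.

Empty servers are inactive, and nonempty exits are active. A server needs only its own queue length and those of its successors. The choice $b_j=j$ gives the routing and holding rules of JSQ-AS, applied here directly to the original network. The choice $b_j=2j$ gives the odd-even comparison of [6, 7].

Set
$$M=12N^3\kappa/\epsilon^2,\qquad \Lambda=\ln(2M).$$

**Theorem 1 (Queue lengths under JSQ-RS).** *For any barriers, any network as in Section 2, and any $\lambda<c$, JSQ-RS is stabilizing. In steady state the following hold.*

*(a) For every $j\ge1$,*
$$\Pr\{X_{\max}\ge b_j\}\le Me^{-\epsilon j/(3L)} .$$

*(b) Let $i,J,K\ge1$ be integers, and suppose that terraces $i,\dots,i+J-1$ all have width at least $K$. Then*
$$\Pr\{X_{\max}\ge b_{i+J}\}\le M\big(e^{-\epsilon J/(3D)}+e^{-\epsilon K/4}\big).$$

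In part (b), the route length does not appear in the exponents. The number of terraces pays for the routing decisions, and their width pays for the fluctuations of the queues.

The best width depends on the unknown $\epsilon$, so an MDI policy should offer all widths. Define the *dyadic barriers* by setting $b_1=1$ and then appending stages $s=0,1,2,\dots$. Stage $s$ consists, for $k=0,\dots,s$ in turn, of $2^{s-k}$ terraces of width $2^k$.

**Corollary 1.** *There is an absolute constant $C$ such that, in every network as in Section 2 with $\lambda<c$:*

*(i) the square barriers $b_j=j^2$ give $\mathbb EX_{\max}\le C(D\Lambda/\epsilon)^2$;*

*(ii) the dyadic barriers give*
$$\mathbb EX_{\max}\le C\min\Big\{\frac{L\Lambda^2}{\epsilon},\ \frac{D\Lambda^3}{\epsilon^2}\Big\}.$$

Neither set of barriers depends on the model data or on the topology. Subsection 4.1 illustrates the policy, and Subsections 4.2 and 4.3 contain the proofs.

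### 4.1 Numerical example

Take square barriers and five servers in series with queue lengths $(5,6,8,8,9)$. JSQ-AS holds servers 1 to 4. JSQ-RS rounds all their queue lengths up to 9, so it holds only server 4. If server 5 is slow, the queues behind it fill up to 9 one after another, and the congestion still reaches the origin. Within a terrace, the route behaves like a line of finite buffers. The barriers prevent jobs from climbing to a higher terrace as they move downstream.

Now take two parallel routes of $L$ unit-rate servers, with a fixed $\epsilon\le1/12$. Under JSQ-AS, inequality (10) below shows that the mean total backlog is $\Omega(L^2)$. With square barriers, Corollary 1 shows that it is $O(L\log^2L)$. This comparison is asymptotic, and we have not optimized the constants.

### 4.2 Proof of Theorem 1

Two consequences of the holding rule are used throughout. For every $j\ge1$:

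- **(H1)** If $n$ is active and $\underline x_n\ge b_j$, then $x_n>b_j$.
- **(H2)** If $x_n>b_j$ and $\underline x_n<b_{j+1}$, then $n$ is active.

Indeed, $x_n\le b_j$ implies $\lceil x_n\rceil_b\le b_j$, while $x_n>b_j$ implies $\lceil x_n\rceil_b\ge b_{j+1}$.

#### 4.2.1 Stability and part (a)

Fix $j\ge1$ and let $h_j(x)=\sum_n(x_n-b_j)_+$. Say that server $n$ *drains* if $x_n>b_j$ and $\underline x_n<b_j$. By (H1), no discharge increases $h_j$. By (H2), every draining server is active. Hence
$$\mathcal Ah_j=\lambda\mathbf 1\{\underline x_S\ge b_j\}-\sum_n\mu_n\mathbf 1\{n\text{ drains}\}. \tag{3}$$

Let $p$ be a path from a server $v$ to $T$. If $x_v\ge b_j$, then the last server on $p$ with at least $b_j$ jobs either has exactly $b_j$ jobs or drains. Thus
$$\mathbf 1\{x_v\ge b_j\}\le\sum_{n\in p}\big(\mathbf 1\{x_n=b_j\}+\mathbf 1\{n\text{ drains}\}\big). \tag{4}$$

We average (4) over paths. Define route flows
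$$g_r=\frac{\xi_r}{2}+\frac{\mu_{\min}}{2N}\,\#\{v:r_v=r\},$$
and let $g_n=\sum_{r\ni n}g_r$. Then
$$\max\Big\{\frac{\xi_n}2,\ \frac{\mu_{\min}}{2N}\Big\}\le g_n\le\mu_n,\qquad \sum_ng_n\le Lc .$$
Give each route $r$ the weight $(1-\epsilon)\xi_r$. These weights sum to $\lambda$, and the first server of each route has at least $\underline x_S$ jobs. In addition, for each $r$ and each $v\in r$, give the part of $r$ from $v$ to $T$ the weight $\epsilon g_r/L$. The total weight through server $n$ is at most
$$(1-\epsilon)\xi_n+\epsilon g_n\le\min\{\mu_n,\ 3g_n\}.$$
Summing (4) with these weights and substituting into (3) gives
$$\mathcal Ah_j\le\sum_ng_n\Big(3\cdot\mathbf 1\{x_n=b_j\}-\frac\epsilon L\mathbf 1\{x_n\ge b_j\}\Big). \tag{5}$$

The function $H=\sum_{j\ge1}h_j$ is finite at each state. By (5),
$$\mathcal AH\le\sum_ng_n\Big(3-\frac\epsilon L\,\#\{j\ge1:b_j\le x_n\}\Big),$$
which is at most $-1$ outside a finite set. The empty state is reachable from every state, because a nonempty server with no jobs downstream of it is active. Foster's criterion now shows that the policy is stabilizing.

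Let $q_j=\sum_ng_n\Pr\{X_n\ge b_j\}$. Lemma 1 and (5) give $(\epsilon/L)q_j\le3(q_j-q_{j+1})$. Since $q_1\le Lc$, it follows that $q_j\le Lc\,e^{-\epsilon(j-1)/(3L)}$. Therefore
$$\Pr\{X_{\max}\ge b_j\}\le\frac{2N}{\mu_{\min}}\,q_j\le Me^{-\epsilon j/(3L)},$$
which is part (a).

#### 4.2.2 Internal transmissions

For part (b), fix $j\ge1$ with $b_{j+1}-b_j\ge K$. Write $b=b_j$ and consider $V_b$ in the coupled chain. Call a routing decision of the real network *critical* if the queue it joins has length in $[b_j,b_{j+1})$ just before the transition.

We claim that a ring of any clock $n$ changes $V_b$ by at most
$$\mathbf 1\{K\text{-overflow}\}+\mathbf 1\{\text{critical decision}\}. \tag{6}$$
Let $m^*$ be the successor chosen by the real network, so that $x_{m^*}=\underline x_n$. Let $m$ be the successor chosen by the reference network. If no job moves, there is nothing to prove. Three cases remain.

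1. *Only the real job moves.* Then $y_n=0$, and the change is
$$\mathbf 1\{z_{m^*}\ge b\}-\mathbf 1\{x_n>b\}.$$
Since $z_{m^*}\le x_{m^*}$, this is nonpositive by (H1).

2. *Only the reference job moves.* Then $n$ is inactive and $y_n\ge1$. The change is
$$\mathbf 1\{z_n\ge b\}-\mathbf 1\{z_m>b\}.$$
Suppose it equals 1. Then $x_n\ge b+y_n>b$, so (H2) gives $x_m\ge\underline x_n\ge b_{j+1}$. As $z_m\le b$, we obtain $y_m\ge K$. The transition is a $K$-overflow.

3. *Both jobs move.* Then $z_n$ is unchanged. If $m=m^*$, all of $z$ is unchanged. Otherwise $n$ is branching, and the change is
$$\mathbf 1\{z_{m^*}\ge b\}-\mathbf 1\{z_m>b\}.$$
If it equals 1, then $b\le x_{m^*}\le x_m\le b+y_m$. So either $y_m\ge K$ or the decision is critical.

This proves (6). In particular, a non-branching server increases $V_b$ only through an overflow.

#### 4.2.3 External arrivals

A common arrival at $S$ is treated exactly as in case 3, so it also satisfies (6).

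When a reference job alone is added to a server $m$, the change in $V_b$ is
$$-\mathbf 1\{z_m>b\}\le-\mathbf 1\{x_m\ge b_{j+1}\}+\mathbf 1\{y_m\ge K\}.$$
For an extra arrival at $S$ we also have $x_m\ge\underline x_S$.

For $k\ge1$, define
$$a_k=\Pr\{\underline X_S\ge b_k\},\qquad s_k=\sum_n\Pr\{X_n\ge b_k\}.$$
Let $u_k$ be the stationary rate of real routing decisions that join a queue of length at least $b_k$. Critical decisions then occur at rate $u_j-u_{j+1}$. Adding the contributions of all transitions and applying Proposition 1, we get
$$\frac{\epsilon c}{2}\,a_{j+1}+\delta s_{j+1}\le u_j-u_{j+1}+R. \tag{7}$$

#### 4.2.4 Counting routing decisions

**Lemma 2.** *For every $k\ge1$, $u_k\le\lambda Da_k$.*

*Proof.* Let $d_n$ be the largest number of branching servers on a path from $n$ to $T$, counting $n$ itself, and let $d_T=0$. Then $d_n\le D-1$, and
$$d_n-d_m\ge\mathbf 1\{n\text{ is branching}\}\qquad\text{for }m\in\Gamma(n).$$
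Consider $W=\sum_nd_n(x_n-b_k)_+$. An arrival raises $W$ by at most $(D-1)\mathbf 1\{\underline x_S\ge b_k\}$. By (H1), a discharge from $n$ to $m^*$ changes $W$ by
$$d_{m^*}\mathbf 1\{x_{m^*}\ge b_k\}-d_n\mathbf 1\{x_n>b_k\}\le-\mathbf 1\{n\text{ is branching},\ x_{m^*}\ge b_k\}.$$
By Lemma 1, branching servers contribute at most $\lambda(D-1)a_k$ to $u_k$. Arrivals contribute exactly $\lambda a_k$. ∎

Put $\eta=\epsilon/(2D)\le1/2$. Lemma 2 gives $\eta u_{j+1}\le(\epsilon c/2)a_{j+1}$. Hence (7) implies
$$(1+\eta)u_{j+1}\le u_j+R,\qquad i\le j<i+J .$$
Starting from $u_i\le cD$ and using $\ln(1+\eta)\ge2\eta/3$, we obtain
$$u_{i+J-1}\le cD(1+\eta)^{-(J-1)}+\frac R\eta\le\frac32\,cD\,e^{-\epsilon J/(3D)}+\frac{2DR}{\epsilon}.$$
Now apply (7) with $j=i+J-1$, together with (2):
$$\delta s_{i+J}\le u_{i+J-1}+R\le\frac{3DLc}{\epsilon}\big(e^{-\epsilon J/(3D)}+e^{-\epsilon K/4}\big).$$
Finally, $c/\delta=4N\kappa/\epsilon$, $DL\le N^2$, and $\Pr\{X_{\max}\ge b_{i+J}\}\le s_{i+J}$. Part (b) follows. ∎

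### 4.3 Proof of Corollary 1

Let $t\ge0$ and $\tau=\Lambda+t$, so that $\tau\ge1$. The bound in Theorem 1(b) is at most $e^{-t}$ when
$$J\ge3D\tau/\epsilon,\qquad K\ge4\tau/\epsilon. \tag{8}$$
The bound in Theorem 1(a) is at most $e^{-t}$ when $j\ge3L\tau/\epsilon$.

For square barriers, take the smallest integers satisfying (8), and take $i=K$. The terraces from the $i$-th onward have width at least $K$, and
$$b_{i+J}=(J+K)^2\le(9D\tau/\epsilon)^2 .$$

For dyadic barriers, stage $s$ has length $(s+1)2^s$ and ends at $s2^{s+1}+2$. Take the smallest powers of two satisfying (8). Stage $\log_2(JK)$ contains $J$ consecutive terraces of width $K$. Since $JK\le48D\tau^2/\epsilon^2$ and $D/\epsilon^2\le e^\tau$, these terraces end at height $O(D\tau^3/\epsilon^2)$. Next, let $j$ be the smallest power of two that is at least $3L\tau/\epsilon$. Stage $\log_2j$ contains at least $j$ terraces, so $b_j=O(L\tau^2/\epsilon)$.

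Each of these three estimates has the form
$$\Pr\{X_{\max}\ge A(\Lambda+t)^p\}\le e^{-t}\quad\text{for all }t\ge0,$$
with $p\le3$ and $A$ independent of $t$. Hence
$$\mathbb EX_{\max}\le A\int_0^\infty(\Lambda+t)^pe^{-t}\,dt=O(A\Lambda^p).\qquad∎$$

## 5 Lower bounds

A simpler way to relax artificial spillback would be to add a constant to the queue length. An *offset policy* on two parallel routes sends each arrival to the shorter first queue, breaking ties uniformly. Each non-exit server $n$, with successor $m$, has a fixed integer $\sigma_n\ge0$. It is active if and only if $x_n\ge1$ and $x_m<x_n+\sigma_n$. Exits are active when nonempty. Zero offsets give JSQ-AS.

**Theorem 2 (Offsets pay for every hop).** *Let $L\ge3$ and $0<\epsilon\le1/12$. For every offset policy on two parallel routes of $L$ servers, there are model data with load $1-\epsilon$ and $\kappa\le11$ for which every stationary distribution satisfies*
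$$\max_n\mathbb EX_n\ge\frac{L-2}{24\epsilon}.$$

The offsets may even depend on $L$ and $\epsilon$. On the same instances, square barriers give $\mathbb EX_{\max}=O(\epsilon^{-2}\log^2(L/\epsilon))$.

The second bound covers a much larger class. Call a Markov policy a *JSQ policy with limited holding* if it always routes to a shortest successor and keeps $n$ active whenever $x_n>\underline x_n$. Otherwise its holding and tie-breaking may depend on the whole state and on the model data. The class contains JSQ, JSQ-AS, and JSQ-RS with any barriers.

**Theorem 3 (JSQ pays for every decision).** *Consider the skip network with $N\ge5$ unit-rate servers and load $1-\epsilon$, where $0<\epsilon\le1/512$. Under any JSQ policy with limited holding, every stationary distribution with finite means satisfies*
$$\mathbb EX_k\ge\frac{N-1-k}{128\epsilon},\qquad 3\le k\le N-2 .$$
*In particular, $\mathbb EX_3\ge(D-3)/(128\epsilon)$.*

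On this network, the dyadic barriers are therefore optimal within the class up to a factor $O(\log^2(N/\epsilon))$.

Both proofs show that a difference of neighboring queues is spread out, and then use the following fact.

**Lemma 3.** *Let $Z$ be integer-valued, with $\Pr\{Z=a\}\le p$ for all $a$. Then $\mathbb E|Z|\ge1/(4p)-1/4$. If $Z\ge0$, then $\mathbb EZ\ge1/(2p)-1/2$.*

*Proof.* Add to $Z$ an independent uniform variable on $[-1/2,1/2]$ for the first claim, and on $[0,1]$ for the second. The sum has density at most $p$. Its mean absolute value is therefore at least $1/(4p)$, and at least $1/(2p)$ when it is nonnegative. ∎

### 5.1 Proof of Theorem 2

Number the servers of the first route $1,\dots,L$, and let $\sigma=\sum_{n<L}\sigma_n$. We may assume that all means are finite. By Lemma 1, all servers on a route have the same throughput.

#### 5.1.1 Large offsets

Suppose $\sigma\ge(L-2)/(12\epsilon)$. Give the second route unit rates. On the first route, let $\mu_n=L$ for $n<L$ and $\mu_L=1/10$. Then $c=11/10$, $\kappa=11$, and $\lambda=(1-\epsilon)c\ge1$.

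The first route has throughput at most $1/10$. When $x_1=0$, an arrival joins it with probability at least $1/2$, so $\Pr\{X_1=0\}\le1/5$. Each server $n<L$ is active with probability at most $1/(10L)$.

Hence, with probability at least $7/10$, server 1 is nonempty and servers $1,\dots,L-1$ are all inactive. On that event, induction along the route gives $x_{n+1}\ge x_n+\sigma_n\ge1$ for every $n<L$. Thus
$$\mathbb EX_L\ge\frac\sigma2\ge\frac{L-2}{24\epsilon}.$$

#### 5.1.2 Small offsets

Suppose $\sigma<(L-2)/(12\epsilon)$, and give all servers unit rates. Then $c=\kappa=2$. Each route has throughput at least $1-2\epsilon$, so each server is inactive with probability at most $2\epsilon$.

Fix $2\le n\le L-1$ and let $\Delta=x_n-x_{n+1}$. Discharges by $n-1$, $n$ and $n+1$ change $\Delta$ by $+1$, $-2$ and $+1$ respectively. For any integer $a$, it follows that
$$\mathcal A(\Delta-a)_+\ge2\cdot\mathbf 1\{\Delta=a\}-\mathbf 1\{n-1\text{ inactive}\}-\mathbf 1\{n+1\text{ inactive}\}. \tag{9}$$
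Lemma 1 gives $\Pr\{\Delta=a\}\le2\epsilon$.

The set $\{\Delta\ge-\sigma_n-1\}$ is closed under the dynamics. It contains the empty state, which is reachable from every state, so it has stationary probability one. Lemma 3 applied to $\Delta+\sigma_n+1$ yields
$$\mathbb EX_n-\mathbb EX_{n+1}\ge\frac1{4\epsilon}-\frac32-\sigma_n. \tag{10}$$
Summing over $n$ and using $\epsilon\le1/12$,
$$\mathbb EX_2\ge(L-2)\Big(\frac1{4\epsilon}-\frac32-\frac1{12\epsilon}\Big)\ge\frac{L-2}{24\epsilon}.\qquad∎$$

### 5.2 Proof of Theorem 3

The odd and even servers form two disjoint routes, and each pair $\{n,n+1\}$ is a cut. Thus $c=2$ and $\lambda=2-2\epsilon$.

#### 5.2.1 Neighboring queues differ

Let $f_n$ be the throughput of server $n$. Let $w_n$ be the rate of moves from $n$ to $n+1$, with $w_{N-1}=w_N=0$. Flow conservation gives $f_n+f_{n+1}=\lambda+w_n$, that is,
$$(1-f_n)+(1-f_{n+1})+w_n=2\epsilon,\qquad 1\le n\le N-1. \tag{11}$$

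Call a ring of clock $n$ *regular* if it sends a job to $n+2$, or to $T$ when $n$ is an exit. Irregular rings occur at rate $1-f_n+w_n$, which is at most $2\epsilon$ by (11).

For $2\le n\le N-2$, let $\Delta_n=x_{n+1}-x_{n+2}$. Only four clocks can change it:

| Clock | $n-1$ | $n$ | $n+1$ | $n+2$ |
|---|---|---|---|---|
| Regular ring | $+1$ | $-1$ | $-1$ | $+1$ |
| Irregular ring | $0$ | $0$ or $+1$ | $0$ or $-2$ | $0$ or $+1$ |

If all rings were regular, the drift of $(\Delta_n-a)_+$ would be $2\cdot\mathbf 1\{\Delta_n=a\}$. An irregular ring alters the jump of this function by at most 2. By Lemma 1,
$$2\Pr\{\Delta_n=a\}\le4\cdot2\epsilon\cdot2 .$$
Lemma 3 with $p=8\epsilon$ then gives
$$\mathbb E|\Delta_n|\ge\frac1{32\epsilon}-\frac14. \tag{12}$$

#### 5.2.2 Differences force a slope

Fix $3\le k\le N-2$ and let $Q=\sum_{n\ge k}x_n(x_n+1)/2$. Its drift has three kinds of terms.

1. Jobs enter $\{k,\dots,N\}$ only from servers $k-2$ and $k-1$. Each such job joins a queue of length at most $x_k$. Together these servers contribute at most $2(x_k+1)$.
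2. An active server $n$ with $k\le n\le N-2$ contributes $\underline x_n+1-x_n$. If $n$ is inactive, it contributes zero, and this expression is positive by the definition of limited holding. In either case the contribution is at most
$$\underline x_n+1-x_n=\frac{x_{n+1}+x_{n+2}}2-x_n+1-\frac{|\Delta_n|}2 .$$
3. The exits contribute $-x_{N-1}-x_N$.

The linear terms telescope:
$$\sum_{n=k}^{N-2}\Big(\frac{x_{n+1}+x_{n+2}}2-x_n\Big)=-x_k-\frac{x_{k+1}}2+x_{N-1}+\frac{x_N}2 .$$
With $\ell=N-1-k\ge1$, we obtain
$$\mathcal AQ\le x_k+2+\ell-\frac12\sum_{n=k}^{N-2}|\Delta_n| .$$
The means are finite, so Lemma 1 applies to $Q$. Using (12) and $\epsilon\le1/512$,
$$\mathbb EX_k\ge\ell\Big(\frac1{64\epsilon}-\frac18\Big)-\ell-2\ge\ell\Big(\frac1{64\epsilon}-4\Big)\ge\frac{\ell}{128\epsilon}.\qquad∎$$

## 6 Concluding remarks

In single-class acyclic Markovian networks, artificial spillback need not cost a slope at every hop. Rounding one number at each server preserves full throughput. At a fixed load it makes the longest queue at most proportional to the number of routing decisions on a route, up to polylogarithmic factors. At high load, nonnegative offsets cannot achieve this, and no JSQ policy with limited holding can improve the worst-case linear dependence on $D$.

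Three questions remain open. First, when $D$ is much smaller than $L$, our upper and lower bounds differ by a factor $1/\epsilon$ in addition to logarithms. Second, Theorem 3 is specific to shortest-queue routing and says nothing about other local MDI policies. Third, the proof does not cover multi-class networks, where sequencing creates a further decision at every shared server.
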